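# The Price of Risk Aversion under Wasserstein Drift: Minimax Regret for Smooth Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner repeatedly chooses an action, observes $n$ samples of its random cost, and seeks a small Conditional Value at Risk (CVaR). Over $T$ iterations, the noise distribution drifts by at most $V$ in total Wasserstein distance. For strongly convex costs, the best dynamic regret bound of Wang et al. (2024) is $\tilde{\mathcal O}(T^{3/4}V^{1/4})$. We determine the minimax regret up to logarithmic factors in fixed dimension $d$, for known $V\in[1,T]$ and $n\le (T/V)^{1/4}$. We assume that the cost is strongly convex and Hölder smooth of order $s\in[2,3]$ in the action, that it and its gradient are Lipschitz in the noise, that it has a bounded density, and that the optimal actions stay away from the boundary. The regret is then $T^{1-\gamma}(V/n)^{\gamma}$. For a risk-neutral learner, $\gamma=2/5$. At any other fixed risk level, $\gamma=\frac{4(s-1)}{9s-7}$ if $d=1$ and $\gamma=\frac{s-1}{2s-1}$ if $d\ge2$. Thus risk aversion worsens the exponent exactly when $s<3$. We also show that a risk-averse learner that keeps only the empirical CVaR of each iteration has regret $\Omega(T^{2/3}(V/n)^{1/3})$ even for a known quadratic cost, when $n$ lies between a large multiple of $\ln(2T/V)$ and $T/V$.

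## 1 Introduction

In pricing, routing and resource allocation, the rule that turns an action and a disturbance into a cost is often fixed, while the law of the disturbance changes. A decision-maker who fears large losses must then track the minimizer of a risk measure from observed costs alone.

Wang, Wang, Yi, Zavlanos, Johansson and Hirche [1] formulated this problem with CVaR and a budget $V$ on the cumulative Wasserstein drift. Their algorithm samples one action several times per iteration, computes the empirical CVaR, and takes a zeroth-order gradient step. For strongly convex costs and $n$ samples per iteration, their bound amounts to $\tilde{\mathcal O}(Tn^{-1/4})$. It stops improving at $n=T/V$, where it equals $\tilde{\mathcal O}(T^{3/4}V^{1/4})$. They give no lower bound.

That analysis uses the Wasserstein budget only to bound the variation of the objective's values. For a smooth cost and a risk-neutral learner, the budget also bounds the variation of the gradient, which allows faster tracking. This fails for CVaR: transporting mass $\epsilon$ over a distance $\epsilon$ across the Value at Risk costs only $\epsilon^2$, yet can change the gradient by $\epsilon$. We ask how much of the benefit of a Wasserstein budget survives risk aversion.

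### 1.1 Our Contributions

Let $\alpha\in(0,1]$ be the risk level, so that $\alpha=1$ is risk neutrality, and let $s\in[2,3]$ be the smoothness of the cost in the action. Define

$$
k=\begin{cases}0,&\alpha=1,\\ \min\{d,2\},&\alpha<1,\end{cases}\qquad 
\theta=\frac1{s-1}-\frac12,\qquad \gamma=\frac{2}{5+k\theta}.\tag{1}
$$

We work under the regularity conditions listed in the abstract (Assumptions 1–4 below), with $d$ and $\alpha$ fixed.

First, for $n\le T/V$, every algorithm has worst-case regret $\tilde\Omega(T^{1-\gamma}(V/n)^\gamma)$ (Theorem 1). The hard instances use cheap transport near the Value at Risk to lead the minimizer through many cells. In each cell, the learner must estimate a new slope of the cost. These instances also satisfy the assumptions of [1].

Second, we give an algorithm with regret $\tilde{\mathcal O}(T^{1-\gamma}(V/n)^\gamma+\sqrt{TV})$ when $V$ is known (Theorem 2). It splits the hinge in the definition of CVaR into dyadic scales. Coarse scales are noisy but their gradients drift slowly, so they are remembered across restarts. Fine scales drift quickly but have little noise, so they are measured afresh. The two bounds match for $n\le(T/V)^{(1+k\theta)/4}$; see Table 1.

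**Table 1.** Order of the minimax regret for $n=1$ under Assumptions 1–4, up to logarithmic factors. In the matching range of $n$, replace $V$ by $V/n$.

| | $s=2$ | $\gamma$ for general $s$ | $s=3$ |
|---|---|---|---|
| $\alpha=1$ | $T^{3/5}V^{2/5}$ | $2/5$ | $T^{3/5}V^{2/5}$ |
| $\alpha<1,\ d=1$ | $T^{7/11}V^{4/11}$ | $\frac{4(s-1)}{9s-7}$ | $T^{3/5}V^{2/5}$ |
| $\alpha<1,\ d\ge2$ | $T^{2/3}V^{1/3}$ | $\frac{s-1}{2s-1}$ | $T^{3/5}V^{2/5}$ |

Third, reducing each iteration's samples to their empirical CVaR is itself an obstacle. For $\alpha<1$ and $n$ between a large multiple of $\ln(2T/V)$ and $T/V$, such algorithms cannot improve on the exponent $1/3$ even for a quadratic cost (Theorem 3).

### 1.2 Related Works

CVaR bandits with stationary convex costs were studied in [2]. The sequel [3] to [1] allows varying costs and risk levels, and its zeroth-order bounds are at best of order $T^{4/5}$. Wasserstein drift with gradient feedback is treated in [4].

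For risk-neutral bandit feedback and a budget $V$ on the variation of function values, the optimal order is $T^{2/3}V^{1/3}$, for both smooth strongly convex losses and general convex losses [5, 6]. CVaR learning reduces to that setting through the formula of [7], but this reduction cannot give an exponent above $1/3$. Conversely, the lower bounds of [5, 6] do not carry over to our class, as the first row of Table 1 shows. For $n=1$, the upper bound in that row can also be deduced from the switching regret bound in [6]. Our main contribution is the other two rows, which to our knowledge are new.

Risk aversion also changes a minimax rate in [8], for an offline newsvendor whose risk includes the randomness of the training sample. Lower bounds for methods restricted to a given estimator, in the spirit of Theorem 3, appear in [9].

We borrow restarting from [5], Assouad's and Le Cam's methods from [10], and the bounding of information by regret from [5, 11].

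### 1.3 Outlines

Section 2 specifies the model. Section 3 states and proves the three theorems, and Section 4 concludes. The lemmas are proved in the Appendix.

**Notations:** $\mathbb B$ is the closed Euclidean unit ball, $e_m$ is the $m$th coordinate vector, $y_+=\max\{y,0\}$, and $\mathcal P_{\mathcal K}$ is the projection onto $\mathcal K$. Derivatives of $J$ are taken in $x$. We put $v=V/T$ and $\Lambda=\ln(3T)$. The symbols $\lesssim$, $\gtrsim$ and $\mathcal O$ hide constants depending only on $d,\alpha,s,L$. A tilde also hides powers of $\Lambda$.

## 2 Problem formulation

An instance consists of an unknown cost $J:\mathbb B\times\Xi\to\mathbb R$ and distributions $\mathcal D_1,\dots,\mathcal D_T$ on a subset $\Xi$ of a Euclidean space, all fixed before play. At iteration $t$, the learner chooses $\hat x_t\in\mathbb B\subset\mathbb R^d$. It observes $J(\hat x_t,\xi_t^i)$ for $i=1,\dots,n$, where the $\xi_t^i$ are fresh independent draws from $\mathcal D_t$.

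### 2.1 CVaR

With $\xi_t\sim\mathcal D_t$, the objective is [7]

$$
C_t(x)=\mathrm{CVaR}_\alpha[J(x,\xi_t)]=\min_q\Big\{q+\frac1\alpha\mathbb E\big(J(x,\xi_t)-q\big)_+\Big\},
$$

the mean of the worst $\alpha$-fraction of outcomes. Its minimizer is $x_t^*$. The empirical CVaR, $\mathrm{CVaR}_\alpha[\hat F_t]$, is the same functional of the empirical law $\hat F_t$ of the $n$ costs seen at iteration $t$.

### 2.2 Non-stationary distribution

The Wasserstein distance $W_1(\mathcal D,\mathcal D')$ is the least value of $\mathbb E\|\xi-\xi'\|$ over couplings. The means of a $K$-Lipschitz map under the two laws therefore differ by at most $KW_1(\mathcal D,\mathcal D')$. On the line, $W_1$ is the $L^1$ distance between distribution functions. The *variation* of a time interval is the sum of $W_1(\mathcal D_{t-1},\mathcal D_t)$ over its consecutive iterations.

### 2.3 Problem statement

Fix $s\in[2,3]$ and $L\ge10$.

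**Assumption 1.** For every $\xi$, the function $J(\cdot,\xi)$ is twice continuously differentiable, with $|J|\le L$, $\|\nabla J\|\le L$, $I\preceq\nabla^2J\preceq LI$, and
$$\|\nabla^2J(x,\xi)-\nabla^2J(x',\xi)\|\le L\|x-x'\|^{s-2}.$$

**Assumption 2.** For every $x$, the maps $J(x,\cdot)$ and $\nabla J(x,\cdot)$ are $L$-Lipschitz.

**Assumption 3.** For all $t$ and $x$, the cost $J(x,\xi_t)$ has a density bounded by $L$. Moreover, $\|x_t^*\|\le1/2$.

**Assumption 4.** The variation of $\{1,\dots,T\}$ is at most $V$, where $1\le V\le T$.

For $s=2$, the last condition of Assumption 1 is automatic. Our assumptions are stronger than those of [1], which strengthens the lower bounds and restricts the upper bound. Lipschitz continuity of $J$ in $\xi$ is not listed in [1], but is used there to bound the drift of $C_t$.

The dynamic regret and its minimax value are

$$
\mathrm{DR}(T)=\sum_{t=1}^T\big(C_t(\hat x_t)-C_t(x_t^*)\big),\qquad \mathcal R=\inf\sup\mathbb E\,\mathrm{DR}(T).
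$$

The infimum is over randomized algorithms that know $T,V,n,d,\alpha,s,L$. The supremum is over instances satisfying Assumptions 1–4.

Define
$$S_t(x,q)=\mathbb P\{J(x,\xi_t)>q\},\qquad G_t(x,q)=\mathbb E\big[\nabla J(x,\xi_t)\mathbf 1\{J(x,\xi_t)>q\}\big].$$
The next lemma collects basic facts. The gradient formula is known [12], and the bound on values is from [1].

**Lemma 1.** Under Assumptions 1–3, the following hold.

1. $C_t$ is 1-strongly convex, and $\nabla C_t(x)=G_t(x,q)/\alpha$ whenever $S_t(x,q)=\alpha$. This gradient is $\beta$-Lipschitz with $\beta=L+4L^3/\alpha$.
2. Let $W=W_1(\mathcal D_t,\mathcal D_{t'})$. Then $\sup|C_t-C_{t'}|\le LW/\alpha$ and $\|x_t^*-x_{t'}^*\|^2\le2LW/\alpha$. If $\alpha=1$, then also $\|x_t^*-x_{t'}^*\|\le LW$.

## 3 Main Result

### 3.1 Lower bound

We first describe a family of instances whose CVaR is explicit. The noise is $\xi=(a,y,\tau)$, where $a\in\mathbb B\cap\mathrm{span}(e_1,\dots,e_k)$, $y\in[-5,5]$ and $\tau\ge0$. The cost is

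$$
J(x,\xi)=\|x\|^2+\langle a,x\rangle+y+\big(1-(y-4)^2\big)_+\,b(x,\tau),\tag{2}
$$

where $b$ will be chosen later.

A *profile* is a $\frac12$-Lipschitz function $\phi$ supported in $(-1,1)$. It defines a distribution function $F_\phi(y)=(1+y-\phi(y))/2$ on $[-1,1]$, whose density lies in $[\frac14,\frac34]$.

Put $\mu=\min\{\alpha,1-\alpha\}$ and $p=\alpha-\mu/2$, and let $Z$ be uniform on $[-1,1]$. Given profiles $\phi_1,\dots,\phi_k$, the law $\mathcal D(\phi_1,\dots,\phi_k;\tau)$ has deterministic last coordinate $\tau$ and draws $(a,y)$ from three groups:

- *Upper group*, with probability $p$: $(a,y)=(0,4+Z)$.
- *Middle group*, with probability $\mu$: $(a,y)=\pm(e_m,-Y_m)$, with a uniform sign, an independent uniform $m\in\{1,\dots,k\}$, and $Y_m\sim F_{\phi_m}$.
- *Lower group*, with the remaining probability: $(a,y)=(0,-4+Z)$.

If $\alpha<1$, put $\lambda=\mu/(2\alpha k)\le1/2$. If $\alpha=1$, only the upper group is present, there are no profiles, and we put $\lambda=0$.

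**Lemma 2.** Suppose that $|b|\le1/4$ and $\|\nabla^2b\|\le1/4$.

1. The cost has a density bounded by 1. Its CVaR $C$ is 1-strongly convex, with the 3-Lipschitz gradient
$$\nabla C(x)=2x+\lambda\sum_{m\le k}\big(x_m-\phi_m(x_m)\big)e_m+\frac{2p}{3\alpha}\nabla b(x,\tau).\tag{3}$$
2. Changing the sign of $b(x,\tau)$ changes the law of the cost at $x$ by $\mathcal O(b(x,\tau)^2)$ in Kullback–Leibler divergence.
3. Two laws of the family are at $W_1$ distance at most $|\tau-\tilde\tau|+\frac12\sum_m\|\phi_m-\tilde\phi_m\|_{L^1}$.
4. Suppose that two such CVaR functions satisfy $\nabla C_+(c)=-\nabla C_-(c)=g$, where $\|c\|+\|g\|\le1$. Then $\sum_\pm(C_\pm(x)-\min C_\pm)\ge\|g\|^2/3$ for every $x$.

The next lemma shows that profiles can lead the minimizer through a whole grid at a total cost of about $\epsilon$.

**Lemma 3.** Let $\alpha<1$, let $\epsilon$ be small enough in terms of $\alpha$, and let $\epsilon\le w\le\sqrt\epsilon$. Let $K$ be the largest integer with $2^Kw\le\sqrt\epsilon$, and let $\mathcal I=\{0,w,\dots,(2^K-1)w\}$. There are profiles $\phi_c$, $c\in\mathcal I$, such that
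$$\lambda\phi_c(c)=(2+\lambda)c.\tag{4}$$
Moreover, the points $(c_1,\dots,c_k)$ of $\mathcal I^k$ can be ordered cyclically so that the total $L^1$ change of $(\phi_{c_1},\dots,\phi_{c_k})$ over one cycle is $\mathcal O(\epsilon\ln(1/\epsilon))$.

**Theorem 1.** For the class given by Assumptions 1–4 and $1\le n\le T/V$,
$$\mathcal R\gtrsim T\Big(\frac{V}{nT\Lambda}\Big)^{\gamma}.$$
The bound holds with noise of dimension at most four, even if $\mathcal D_1,\dots,\mathcal D_T$ are revealed in advance.

*Proof.* We choose a small constant $\kappa_1$ and then a small constant $\kappa_2$. Until the last step, hidden constants depend on neither. Set $\epsilon=\kappa_2(v/(n\Lambda))^{\gamma/2}$, $w=\epsilon^{1/(s-1)}=\epsilon^{1/2+\theta}$, and

$$
\ell=\min\Big\{T,\Big\lfloor\frac{\kappa_1}{n\epsilon^4}\Big\rfloor\Big\},\qquad M=\lfloor T/\ell\rfloor.\tag{5}
$$

Since $\gamma\ge1/3$ and $nv\le1$, we have $n\epsilon^4\le\kappa_2^4\le\kappa_1$. Hence

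$$
\ell\ge1,\qquad M\ell\ge T/2,\qquad M\le1+2nT\epsilon^4/\kappa_1.\tag{6}
$$

*The distributions.* Let $\mathcal G=\mathcal I^k\times\{0\}^{d-k}$, with $\mathcal G=\{0\}$ if $k=0$. Then $|\mathcal G|\ge\epsilon^{-k\theta}/4$. Split the horizon into $M$ phases of length $\ell$, with the last phase absorbing the remainder. Give phase $j$ a target $c^{(j)}\in\mathcal G$, following the cyclic order of Lemma 3. Group the phases into tours of $|\mathcal G|$ consecutive phases, numbered $i=0,1,\dots$. In a phase of tour $i$ with target $c$, use $\mathcal D(\phi_{c_1},\dots,\phi_{c_k};i\epsilon)$.

By Lemmas 2 and 3, each tour and the transition that follows it have variation $\mathcal O(\epsilon\ln(1/\epsilon))$. There are at most $1+M/|\mathcal G|$ tours. The total variation is thus at most a constant times

$$
\Big(\epsilon+\frac{nT\epsilon^{5+k\theta}}{\kappa_1}\Big)\ln\frac1\epsilon=\Big(\epsilon+\frac{\kappa_2^{2/\gamma}V}{\kappa_1\Lambda}\Big)\ln\frac1\epsilon .
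$$

We have $\epsilon\le\kappa_2$, $V\ge1$ and $\ln(1/\epsilon)\lesssim\Lambda+\ln(1/\kappa_2)$. So Assumption 4 holds when $\kappa_2$ is small.

*The cost.* Fix a $C^\infty$ function $\zeta$ supported in $\{\|x\|<1/2\}$, with $\zeta(0)=0$, $\nabla\zeta(0)\ne0$, and derivatives of orders 0 to 3 bounded by $1/4$ in norm. For $\sigma\in\{\pm1\}^M$, set

$$
b(x,i\epsilon)=\epsilon w\sum_{j\text{ in tour }i}\sigma_j\,\zeta\Big(\frac{x-c^{(j)}}{w}\Big),
$$

and interpolate linearly in $\tau$. The summands have disjoint supports, so $\|\nabla^mb\|\le\epsilon w^{1-m}/4$ for $0\le m\le3$. In particular, Lemma 2 applies, and

$$
\|\nabla^2b(x,\tau)-\nabla^2b(x',\tau)\|\le\frac\epsilon w\min\Big\{1,\frac{\|x-x'\|}{w}\Big\}\le\|x-x'\|^{s-2}.
$$

Both $b$ and $\nabla b$ are 1-Lipschitz in $\tau$. Thus (2) satisfies Assumptions 1 and 2 with $L=10$.

Write $c(t)$ for the target at iteration $t$. By (3) and (4), in phase $j$,

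$$
\nabla C_t(c(t))=\frac{2p}{3\alpha}\,\sigma_j\,\epsilon\,\nabla\zeta(0).\tag{7}
$$

Strong convexity gives $\|x_t^*-c(t)\|\le\epsilon$. Since $\|c(t)\|\le\sqrt{2\epsilon}$, Assumption 3 holds as well.

*Information.* Let $\mathbb P_\sigma$ be the law of the whole interaction, and let $\sigma^j$ be $\sigma$ with its $j$th sign reversed. This reversal affects the law of an observation only during the tour containing $j$, and only if $\|\hat x_t-c^{(j)}\|<w/2$. Each iteration meets these conditions for at most one $j$. When it does, $c^{(j)}$ is the grid point nearest to $\hat x_t$, so the value of $b$ being reversed has size at most
$$\epsilon\|\hat x_t-c^{(j)}\|\le\epsilon\|\hat x_t-c(t)\|.$$
Lemma 2(2), the chain rule for divergence and strong convexity give

$$
\sum_{j=1}^M\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})\lesssim n\epsilon^2\,\mathbb E_\sigma\sum_t\|\hat x_t-c(t)\|^2\lesssim n\epsilon^2\big(\mathbb E_\sigma\mathrm{DR}(T)+T\epsilon^2\big).\tag{8}
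$$

This bound includes any exploration of a cell before its own phase.

*Regret.* Let $\bar R$ be the average of $\mathbb E_\sigma\mathrm{DR}(T)$ over $\sigma$. If $\bar R\ge T\epsilon^2$, we are done. Otherwise, (5), (6) and (8) bound the average divergence over $(\sigma,j)$ by $\mathcal O(n\epsilon^4\ell)=\mathcal O(\kappa_1)$. For small $\kappa_1$, Pinsker's and Jensen's inequalities then bound the average of $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^j})$ by $1/2$.

By (7) and Lemma 2(4), the regrets of any action sequence in phase $j$ under $\sigma$ and under $\sigma^j$ sum to $\Omega(\ell\epsilon^2)$. Integrating against the minimum of the two laws yields

$$
\bar R\gtrsim\ell\epsilon^2\sum_{j=1}^M2^{-M}\sum_\sigma\big(1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^j})\big)\ge\frac{T\epsilon^2}{4}.
$$

Substituting $\epsilon$ gives the bound. The distributions do not depend on $\sigma$, so revealing them changes nothing. ∎

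**Remark 1.** With $\mathcal G=\{0\}$, zero profiles and $w=1$, the same proof gives the exponent $2/5$ for every $\alpha$. The derivatives in $x$ of each order are then bounded independently of $T$. Smoothness beyond $s=3$ therefore does not improve the exponent.

### 3.2 Upper bound

Let $\epsilon$ now be the largest power of $1/2$ not exceeding $\frac14\max\{(v/n)^{\gamma/2},v^{1/4}\}$. Divide the horizon into batches of length $\Delta=2\lceil\epsilon^2/v\rceil$, the last possibly shorter. Let $t_j$ be the first iteration of batch $j$. Since $\epsilon^2/v\ge1/64$,

$$
\Delta V\lesssim T\epsilon^2,\qquad T/\Delta\le V/\epsilon^2.\tag{9}
$$

**Scales.** Fix a smooth convex function $\psi$ that equals $y_+$ outside $[-1,1]$, and let $\psi_h(y)=h\psi(y/h)$. Put $\omega_1=\psi_1$, and $\omega_h=\psi_h-\psi_{2h}$ for $h=\frac12,\frac14,\dots$.

An *accuracy* $r$ is a power of $1/2$ in $[\epsilon,\frac14]$. Its *scales* $h$ are the powers of $1/2$ in $[r,1]$, so that $\sum_h\omega_h=\psi_r$. There are $\mathcal O(\Lambda^2)$ pairs $(r,h)$. For each, define

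$$
\rho=\max\{r,\;hr^{1/2+\theta}\},\qquad N=\Big\lceil\frac{\Lambda h^2}{nr^2\rho^2}+\frac h\rho\Big\rceil.\tag{10}
$$

Note that $r\le\rho\le\min\{h,\frac12\}$.

**Records.** Each pair $(r,h)$ has its own memory, which is erased every $h/r$ batches. The interval between erasures is a *period*. A memory holds *records*, each with a center $o\in\frac12\mathbb B$.

Let $\mathcal U=\{\pm e_m\}\cup\{(e_m+e_{m'})/2:m<m'\}\subset\mathbb R^{d+1}$, and write $u=(u',u'')\in\mathbb R^d\times\mathbb R$. A complete record contains, for each $u\in\mathcal U$, the data of $N$ pairs of consecutive iterations $(t,t+1)$ in which $o+\rho u'$ and then $o$ are played. For each threshold $q\in\mathcal Q=\epsilon\mathbb Z\cap[-L-1,L+1]$, it provides

$$
D_u(q)=\frac1{nN}\sum_{(t,t+1)}\sum_{i=1}^n\Big[\omega_h\big(J(o+\rho u',\xi_t^i)-q-\rho u''\big)-\omega_h\big(J(o,\xi_{t+1}^i)-q\big)\Big].
$$

Let $\pi_q$ be the unique polynomial of degree at most two on $\mathbb R^{d+1}$ with $\pi_q(0)=0$ and $\pi_q(\rho u)=D_u(q)$ for all $u\in\mathcal U$.

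**Gradient estimate.** The routine $\mathrm{Grad}(x,r)$ does the following for each scale $h$:

1. Select a record in memory $(r,h)$ with $\|o-x\|\le\rho$. If there is none, open one centered at $x$.
2. Play the pairs that this record still lacks.
3. Compute $\nabla\pi_q(x-o,0)\in\mathbb R^{d+1}$ for every $q\in\mathcal Q$.

Write the sum of these vectors over $h$ as $(\hat G(q),-\hat S(q))$. The routine chooses $\hat q\in\mathcal Q$ minimizing $|\hat S(q)-\alpha|$ and returns $\hat G(\hat q)/\alpha$. Reusing a complete record takes no iterations.

Let $W_{r,h}(j)$ be the variation of the period of memory $(r,h)$ that contains batch $j$, and put $E_r(j)=\sum_hW_{r,h}(j)/h$.

**Lemma 4.** Under Assumptions 1–4, there is a constant $A\ge1$, depending only on $d,\alpha,s,L$, with the following property. For any adaptive choice of query points in $\frac12\mathbb B$, with probability at least $1-1/T$, every call completed in any batch $j$ satisfies
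$$\|\mathrm{Grad}(x,r)-\nabla C_{t_j}(x)\|\le A\big(r+E_r(j)\big).$$

> **Algorithm 1: Restarted descent with multiscale memory**
>
> In each batch:
>
> 1. Set $x\leftarrow0$.
> 2. For $r=\frac14,\frac18,\dots,\epsilon$:
>    - Set $\mathcal K\leftarrow\{x'\in\frac12\mathbb B:\|x'-x\|\le8Ar\}$.
>    - Repeat $\lceil2\beta\rceil$ times: $x\leftarrow\mathcal P_{\mathcal K}\big(x-\mathrm{Grad}(x,r)/\beta\big)$.
> 3. Play $x$ for the rest of the batch.
>
> Stop as soon as the iterations of the batch are used up. Complete and incomplete records are kept until their memory is erased.

All actions lie in $\mathbb B$. Since $\Delta$ is even, no pair is split between batches.

**Theorem 2.** Under Assumptions 1–4 and for every $n\ge1$, Algorithm 1 satisfies
$$\mathrm{DR}(T)\lesssim\Lambda^3\Big(T^{1-\gamma}(V/n)^\gamma+\sqrt{TV}\Big)$$
with probability at least $1-1/T$, and also in expectation. Consequently,
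$$\mathcal R=\tilde\Theta\big(T^{1-\gamma}(V/n)^\gamma\big)\qquad\text{for }1\le n\le(T/V)^{(1+k\theta)/4}.$$

*Proof.* We work on the event of Lemma 4.

*Location of the iterates.* Call $r$ *stale* in batch $j$ if $E_r(j)>r$. Let $\bar r_j$ be the largest stale accuracy, or $\epsilon$ if there is none.

By Lemma 1, the map $x\mapsto x-\nabla C_{t_j}(x)/\beta$ fixes $x_{t_j}^*$ and is $(1-1/\beta)$-Lipschitz. Suppose that $r$ is not stale and its loop starts within $8Ar$ of $x_{t_j}^*$. Then $x_{t_j}^*\in\mathcal K$, and each step turns a distance $D$ from $x_{t_j}^*$ into at most $(1-1/\beta)D+2Ar/\beta$. The loop therefore ends within $8Are^{-2}+2Ar\le8A(r/2)$ of $x_{t_j}^*$.

The first loop starts within $1/2\le8A/4$. By induction, every loop with $r\ge\bar r_j$ starts within $8Ar$. From the loop $\bar r_j$ onward, the projections keep the iterates within $16A\bar r_j$ of that loop's starting point. Thus every iterate at accuracy $r$ satisfies

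$$
\|x-x_{t_j}^*\|\le24A\max\{r,\bar r_j\}.\tag{11}
$$

*Decomposition.* The regret at an iteration $t$ of batch $j$ is at most
$$\beta\|\hat x_t-x_{t_j}^*\|^2+\beta\|x_{t_j}^*-x_t^*\|^2.$$
By Lemma 1(2), the second terms sum to $\mathcal O(\Delta V)$. By (11), the first term is $\mathcal O(\bar r_j^2)$ in step 3. It is $\mathcal O(\bar r_j^2+\rho^2)$ when the iteration is spent on a record of radius $\rho$.

Call a record *charged* if it receives an iteration in some batch $j$ with $\bar r_j<\rho$. Let $B_{r,h}$ be the number of charged records of memory $(r,h)$ over the horizon. Writing $j(t)$ for the batch of $t$, we obtain

$$
\mathrm{DR}(T)\lesssim\Delta V+\sum_t\bar r_{j(t)}^2+\sum_{r,h}B_{r,h}\,N\rho^2.\tag{12}
$$

*Stale data.* A stale accuracy satisfies $r^2\le rE_r(j)$. Hence
$$\bar r_j^2\le\epsilon^2+\sum_{r,h}\frac rh\,W_{r,h}(j).$$
Each period contains at most $h/r$ batches, so $\sum_j(r/h)W_{r,h}(j)\le V$. With (9), this gives

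$$
\sum_t\bar r_{j(t)}^2\lesssim T\epsilon^2+\Lambda^2\Delta V\lesssim\Lambda^2T\epsilon^2.\tag{13}
$$

*Counting records.* Fix $(r,h)$ and a period with variation $W$. By (11), the center of each charged record is within $25A\rho$ of a minimizer $x_t^*$ from that period. Distinct centers in the period are more than $\rho$ apart. By comparing volumes, their number is at most a constant times the number of balls of radius $\rho$ needed to cover the period's minimizers.

To build such a cover, start a new ball at the current minimizer whenever it leaves the previous ball. By Lemma 1(2), each new ball uses variation $\Omega(\rho^2)$, or $\Omega(\rho)$ if $\alpha=1$. If $d=1$, the minimizers also lie in one interval of length $\mathcal O(\sqrt W)$, which $\mathcal O(1+\sqrt W/\rho)$ balls cover.

By (9) and $V\ge1$, the number of periods is
$$P\le1+\frac{Tr}{h\Delta}\lesssim\frac{Vr}{h\epsilon^2}.$$
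Summing over periods, with the Cauchy–Schwarz inequality when $k=1$, gives

$$
B_{r,h}\lesssim P+\begin{cases}V/\rho,&k=0,\\ \sqrt{PV}/\rho,&k=1,\\ V/\rho^2,&\text{any }k.\end{cases}\tag{14}
$$

*Cost of the records.* By (10), $N\rho^2\le\Lambda h^2/(nr^2)+2h\rho$. The last line of (14) gives
$$B_{r,h}\,h\rho\lesssim\frac{Vr\rho}{\epsilon^2}+\frac{Vh}{\rho}\lesssim\frac V{\epsilon^2}.$$
For the other term, use $\rho\ge r\ge\epsilon$ and $\rho\ge hr^{1/2+\theta}$:

$$
P\frac{h^2}{r^2}\lesssim\frac V{\epsilon^3},\qquad \frac V\rho\frac{h^2}{r^2}\le\frac V{\epsilon^3},\qquad \frac{\sqrt{PV}}\rho\frac{h^2}{r^2}\lesssim\frac{V\sqrt h}{\epsilon\,r^{2+\theta}},\qquad \frac V{\rho^2}\frac{h^2}{r^2}\le\frac V{r^{3+2\theta}}.
$$

In each case, $B_{r,h}h^2/r^2\lesssim V\epsilon^{-3-k\theta}$. Substituting these bounds and (13) into (12) yields

$$
\mathrm{DR}(T)\lesssim\Lambda^3\Big(T\epsilon^2+\frac V{\epsilon^2}+\frac{V}{n\epsilon^{3+k\theta}}\Big)\lesssim\Lambda^3T\epsilon^2,
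$$

because $v\lesssim\epsilon^4$ and $v/n\lesssim\epsilon^{5+k\theta}$. This is the claimed bound.

The failure event adds at most $2L$ to the expectation. Finally, $\sqrt{TV}\le T^{1-\gamma}(V/n)^\gamma$ in the stated range of $n$, where Theorem 1 gives the matching lower bound. ∎

**Remark 2.** The three rows of Table 1 correspond to the three lines of (14). Variation $\epsilon$ makes the coarsest records obsolete. While spending that much, a risk-neutral minimizer travels a distance $\mathcal O(\epsilon)$. A risk-averse minimizer can explore a region of diameter $\sqrt\epsilon$ and visit about $\epsilon^{-k\theta}$ cells of width $\epsilon^{1/2+\theta}$. At $s=3$, a constant number of cells covers that region, so risk aversion no longer affects the exponent.

### 3.3 Learners based on the empirical CVaR

Call an algorithm *CVaR-based* if its actions depend on past samples only through the numbers $\mathrm{CVaR}_\alpha[\hat F_t]$. The algorithm of [1] with a constant sampling number is CVaR-based for every choice of step size, smoothing radius and restart schedule.

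Let $\alpha<1$. We use the family of Section 3.1 with $b=0$ and a single profile, that is, with $k$ replaced by 1. We also give $Z$ the density $\cos^2(\pi z/2)$ on $[-1,1]$. Parts 1, 3 and 4 of Lemma 2 are unaffected by this change.

Let $\chi(y)=\min\{1,(2-|y|)_+\}$. For $0<\epsilon<1/4$, the function $\phi(y)=\epsilon\chi(y/(2\epsilon))$ is a profile with $\|\phi\|_{L^1}=6\epsilon^2$. Put $\mathcal D^\pm=\mathcal D(\pm\phi;0)$. Let $H$ denote the Hellinger distance, the $L^2$ distance between square roots of densities.

**Lemma 5.** There is $\kappa_3>0$, depending only on $\alpha$, such that for every action and every $n\ge4/p$, the laws of the empirical CVaR under $\mathcal D^+$ and $\mathcal D^-$ satisfy $H^2\lesssim n\epsilon^4+e^{-\kappa_3n}$.

**Theorem 3.** Let $\alpha<1$. There is a constant $n_0$ such that the following holds when $n_0\ln(2T/V)\le n\le T/V$. For every CVaR-based algorithm, some instance with the known cost $J(x,\xi)=\|x\|^2+\langle a,x\rangle+y$ satisfies Assumptions 1–4 with $s=3$ and has
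$$\mathbb E\,\mathrm{DR}(T)\gtrsim T^{2/3}(V/n)^{1/3}.$$

*Proof.* We choose $\kappa_1$ small, then $\kappa_2$ small, then $n_0$ large. Put $\epsilon=\kappa_2(v/n)^{1/6}$ and define $\ell,M$ by (5). The bounds (6) hold as before.

In each phase, use $\mathcal D^+$ or $\mathcal D^-$ according to an independent fair sign. By Lemma 2(3), the variation is at most $6\epsilon^2(M-1)\le12\kappa_2^6V/\kappa_1\le V$. By (3), $\nabla C_\pm(0)=\mp\lambda\epsilon e_1$, so the minimizers are within $\epsilon$ of the origin. Thus Assumptions 1–4 hold.

For large $n_0$, we have $n\ge4/p$ and
$$e^{-\kappa_3n}\le(v/2)^{\kappa_3n_0}\le\kappa_2^4v^{2/3}\le n\epsilon^4.$$
Condition on the algorithm's random seed and on the history before a phase. By Lemma 5, each observation has Hellinger affinity $1-H^2/2\ge1-\mathcal O(n\epsilon^4)$ between the two signs, whatever action is chosen. Integrating out one observation at a time shows that the first $\ell$ observations of the phase have affinity at least $(1-\mathcal O(n\epsilon^4))^\ell$. This is at least $1/2$ for small $\kappa_1$.

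Le Cam's inequality [10] states that $1-\mathrm{TV}$ is at least half the squared affinity, so $1-\mathrm{TV}\ge1/8$. By Lemma 2(4), the phase contributes expected regret $\Omega(\ell\epsilon^2)$. Summing over phases gives $\Omega(T\epsilon^2)$ on average over the signs, and hence for some sign sequence. ∎

**Remark 3.** On these instances, Algorithm 1 achieves $\tilde{\mathcal O}(T^{3/5}V^{2/5})$ with one sample per iteration. In the range of Theorem 3, a CVaR-based algorithm needs $\tilde\Omega((T/V)^{1/5})$ samples per iteration to equal this. We do not claim that Theorem 3 is tight among CVaR-based algorithms.

## 4 Conclusions

Under Assumptions 1–4, in fixed dimension and for $n\le(T/V)^{(1+k\theta)/4}$, we have determined the minimax dynamic regret of CVaR learning up to logarithmic factors. With two bounded derivatives and one sample per iteration, risk aversion raises the power of $T$ from $3/5$ to $7/11$ on the line, and to $2/3$ in higher dimensions. With a Lipschitz Hessian, the power is $3/5$ at every fixed risk level.

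For larger $n$, our bounds do not match because of the term $\sqrt{TV}$. We have not optimized the dependence on $d$ and $\alpha$, and the algorithm needs to know $V$.

## 5 Appendix

*Proof of Lemma 1.* 1) The cost has a continuous law, so $C_t(x)$ is the maximum of $\alpha^{-1}\mathbb E[J(x,\xi_t)\mathbf 1_{\mathcal E}]$ over events $\mathcal E$ of probability $\alpha$. The maximum is attained at $\mathcal E_x=\{J(x,\xi_t)>q_x\}$, where $S_t(x,q_x)=\alpha$. Thus $C_t$ is a maximum of 1-strongly convex functions, and $g(x)=G_t(x,q_x)/\alpha$ is a subgradient.

Let $\delta=\|x-x'\|$ and $\mathcal E'=\{J(x',\xi_t)>q_x\}$. Then
$$\mathbb P(\mathcal E_x\triangle\mathcal E')\le\mathbb P\{|J(x,\xi_t)-q_x|\le L\delta\}\le2L^2\delta.$$
The events $\mathcal E'$ and $\mathcal E_{x'}$ are nested, and their probabilities differ by at most $2L^2\delta$. Hence $\mathbb P(\mathcal E_x\triangle\mathcal E_{x'})\le4L^2\delta$, and $\|g(x)-g(x')\|\le L\delta+4L^3\delta/\alpha$. A continuous selection of subgradients is the gradient.

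2) The bound on values holds because $(J(x,\cdot)-q)_+$ is $L$-Lipschitz. Strong convexity then gives
$$\|x_t^*-x_{t'}^*\|^2\le C_t(x_{t'}^*)-C_t(x_t^*)+C_{t'}(x_t^*)-C_{t'}(x_{t'}^*)\le2LW/\alpha.$$
If $\alpha=1$, then $\nabla C_t=\mathbb E\nabla J(\cdot,\xi_t)$, so $\sup\|\nabla C_t-\nabla C_{t'}\|\le LW$. Strong convexity gives the last claim. ∎

*Proof of Lemma 2.* Write $b=b(x,\tau)$. After subtracting $\|x\|^2$, the costs in the three groups are
$$4+Z+b(1-Z^2),\qquad \pm(x_m-Y_m),\qquad -4+Z.$$
The map $z\mapsto z+b(1-z^2)$ is an increasing bijection of $[-1,1]$ with derivative $1-2bz$. The groups therefore lie in $[3,5]$, $[-2,2]$ and $[-5,-3]$, and each has density at most 1.

1) The middle group is symmetric about zero. The worst $\alpha$-fraction thus consists of the upper group and the positive half of the middle group, so
$$C(x)=\|x\|^2+\lambda\sum_m\mathbb E|x_m-Y_m|+\frac p\alpha\Big(4+\frac23b\Big).$$
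The derivative of $\mathbb E|x_m-Y_m|$ is $2F_{\phi_m}(x_m)-1$, which gives (3). The modulus of strong convexity is at least $2-\frac14$. The Lipschitz constant of the gradient is at most $2+\frac32\lambda+\frac14\le3$.

2) Only the upper group depends on $b$. Its density is at least $1/3$ on $[3,5]$ and differs from $1/2$ by $\mathcal O(|b|)$. Hence $\mathrm{KL}\le\chi^2\lesssim b^2$.

3) Use the same group, sign, index $m$ and $Z$ under both laws, and couple the variables $Y_m$ optimally.

4) The point $c$ minimizes $C_++C_-$. Moving from $c$ to $c\mp g/3$ lowers $C_\pm$ by at least $\|g\|^2/6$. ∎

*Proof of Lemma 3.* Put $B=(2+\lambda)/\lambda\ge5$ and $w_i=2^iw$. Write $c=\sum_{i<K}\nu_iw_i$ with digits $\nu_i\in\{0,1\}$, and let $\bar c_i=\sum_{i'>i}\nu_{i'}w_{i'}$. Then $0\le c-\bar c_i<2w_i$. With $\chi(y)=\min\{1,(2-|y|)_+\}$, define

$$
\phi_c(y)=B\sum_{i<K}\nu_iw_i\,\chi\Big(\frac{y-\bar c_i}{4Bw_i}\Big).
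$$

At $y=c$, every factor $\chi$ equals 1, which gives (4).

The $i$th term has slope at most $1/4$ in absolute value, and its slope vanishes unless
$$(4B-2)w_i\le|y-c|\le(8B+2)w_i.$$
The ratio of these endpoints is less than 4, so at most two terms have nonzero slope at any point. The support of $\phi_c$ lies in $\{|y|\le(1+4B)\sqrt\epsilon\}$. Hence $\phi_c$ is a profile for small $\epsilon$.

The $i$th term depends only on the digits in positions $i$ and higher, and its $L^1$ norm is at most $12B^2w_i^2$. Order $\mathcal I^k$ lexicographically by the vector of highest digits of the $k$ coordinates, then by the vector of next digits, and so on. This is the usual Z-order. During one cycle, the digits in positions $i$ and higher change at most $2^{k(K-i)}\le4^{K-i}$ times. The total change is therefore at most a constant times
$$\sum_{i<K}4^{K-i}w_i^2=K4^Kw^2\le\epsilon\log_2(1/\epsilon).\qquad∎$$

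*Proof of Lemma 4.* For $z=(x,q)$, let $Q_t^h(z)=\mathbb E\,\omega_h(J(x,\xi_t)-q)$. On the bounded range of arguments that occurs, $|\omega_h^{(m)}|\lesssim h^{1-m}$ for $0\le m\le3$. Also, $\omega_h''$ is supported in $[-2h,2h]$.

*Drift.* We have $\nabla Q_t^h=\mathbb E[\omega_h'(J-q)(\nabla J,-1)]$. By Assumption 2, the integrand of $Q_t^h$ is $\mathcal O(1)$-Lipschitz in $\xi$, and that of $\nabla Q_t^h$ is $\mathcal O(1/h)$-Lipschitz. Therefore

$$
|Q_t^h-Q_{t'}^h|\lesssim W_1(\mathcal D_t,\mathcal D_{t'}),\qquad\|\nabla Q_t^h-\nabla Q_{t'}^h\|\lesssim W_1(\mathcal D_t,\mathcal D_{t'})/h.\tag{15}
$$

*Smoothness.* With $U(z)=J(x,\xi_t)-q$,
$$\nabla^2Q_t^h=\mathbb E\big[\omega_h''(U)\nabla U\nabla U^\top+\omega_h'(U)\nabla^2U\big].$$
We claim that this Hessian varies by $\mathcal O(r/\rho)$ on a ball of radius $\rho$. If $\rho=r$, the density bound gives $\mathbb E|\omega_h''(U)|\lesssim1$, so the Hessian is itself bounded. If $\rho=hr^{1/(s-1)}$, Assumption 1 and $\rho\le h\le1$ bound its oscillation by a constant times
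$$\frac\rho{h^2}+\rho^{s-2}\le\frac2h\Big(\frac\rho h\Big)^{s-2}=\frac{2r}\rho.$$
Consequently, the second-order Taylor polynomial at the center of the ball has error $\mathcal O(r\rho)$ in value and $\mathcal O(r)$ in gradient throughout the ball.

*Sampling error.* At most $T$ records are opened. Condition on the history when one is opened, and fix $u$ and $q$. Every iteration is assigned to a record before its samples are drawn. The $2nN$ terms of $D_u(q)$, centered at their conditional means, thus form a martingale difference sequence bounded by $\mathcal O(h)$. We pad it with zeros if the record is never completed.

Apply the Azuma–Hoeffding inequality and a union bound, using $|\mathcal Q|\lesssim T$. With probability at least $1-1/T$, all sampling errors are
$$\mathcal O\big(h\sqrt{\Lambda/(nN)}\big)=\mathcal O(r\rho).$$

*One record.* Consider a complete record used in batch $j$. Put $z_0=(o,q)$, $Q=Q_{t_j}^h$ and $W=W_{r,h}(j)$. The conditional means contributed by a pair $(t,t+1)$ amount to
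$$\big[Q_t^h(z_0+\rho u)-Q_t^h(z_0)\big]+\big[Q_t^h(z_0)-Q_{t+1}^h(z_0)\big].$$
By (15), the first bracket is within $\mathcal O(\rho W/h)$ of $Q(z_0+\rho u)-Q(z_0)$. The pairs are disjoint and lie in one period, so the second brackets have average $\mathcal O(W/N)=\mathcal O(\rho W/h)$.

Let $\pi$ be the second-order Taylor polynomial of $Q(z_0+\cdot)-Q(z_0)$. We have shown that
$$|(\pi_q-\pi)(\rho u)|\lesssim\rho\,(r+W/h)\qquad\text{for all }u\in\mathcal U.$$
The maximum absolute value on $\mathcal U$ is a norm on the finite-dimensional space of quadratics vanishing at 0. After rescaling by $\rho$, equivalence of norms gives $\|\nabla\pi_q-\nabla\pi\|\lesssim r+W/h$ on the ball of radius $\rho$. Hence
$$\|\nabla\pi_q(x-o,0)-\nabla Q(x,q)\|\lesssim r+W/h.$$

*Summing the scales.* The last bound has a term $r$ for each of the $1+\log_2(1/r)$ scales, so adding the bounds directly would lose a logarithm. We now show that these terms total $\mathcal O(r)$. They come from Taylor errors and sampling errors.

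For the Taylor errors, the density bound sharpens the smoothness estimate. On a ball of radius $\rho\le h$, the function $\omega_h''(U)$ vanishes identically outside an event of probability $\mathcal O(h)$. The oscillation of the Hessian is therefore $\mathcal O(\rho/h+\rho^{s-2})$. The resulting contribution to the gradient error is
$$\mathcal O\big(\rho^2/h+\rho^{s-1}\big)=\mathcal O\big(r^2/h+hr+r^{s-1}\big).$$
For $h<1$, the function $\omega_h'(U)$ also vanishes outside that event. The term $\rho^{s-1}$ thus gains a factor $h$, and the contribution is $\mathcal O(r^2/h+hr)$ at every scale. Its sum over dyadic $h\in[r,1]$ is $\mathcal O(r)$.

For the sampling errors, the same support property gives each martingale term conditional variance $\mathcal O(h^3)$. We use Bernstein's inequality for martingales: increments bounded by $R$ with total conditional variance at most $\Sigma^2$ have a sum exceeding $x$ in absolute value with probability at most $2\exp(-x^2/(2\Sigma^2+2Rx/3))$. Using it in place of Azuma–Hoeffding in the same union bound, with probability at least $1-1/T$ all sampling errors are
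$$\mathcal O\Big(\sqrt{\frac{h^3\Lambda}{nN}}+\frac{h\Lambda}{nN}\Big)=\mathcal O\Big(r\rho\sqrt h+\frac{r^2\rho^2}h\Big).$$
After division by $\rho$, they contribute $\mathcal O(r\sqrt h+r^2)$ to the gradient error. These terms also sum to $\mathcal O(r)$.

*The CVaR gradient.* We have $\sum_h\nabla Q_{t_j}^h=\mathbb E[\psi_r'(J-q)(\nabla J,-1)]$. This differs from $(G_{t_j},-S_{t_j})$ by $\mathcal O(\mathbb P\{|J-q|\le r\})=\mathcal O(r)$. So $\hat G$ and $\hat S$ have error $\mathcal O(r+E_r(j))$, uniformly on $\mathcal Q$.

Choose $q_x\in[-L,L]$ with $S_{t_j}(x,q_x)=\alpha$. Some grid point satisfies $|S_{t_j}(x,q)-\alpha|\le L\epsilon$, so the choice of $\hat q$ gives $|S_{t_j}(x,\hat q)-\alpha|\lesssim r+E_r(j)$. The tail events at $\hat q$ and $q_x$ are nested, and therefore
$$\|G_{t_j}(x,\hat q)-G_{t_j}(x,q_x)\|\le L\,|S_{t_j}(x,\hat q)-\alpha|.$$
Lemma 1(1) completes the proof. ∎

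*Proof of Lemma 5.* Condition on the groups and signs of the $n$ samples, whose law is the same under $\mathcal D^\pm$. Let $m$ be the number of upper samples. Since $p<\alpha$, Hoeffding's inequality gives $pn/2\le m\le\alpha n$ except with probability $2e^{-\kappa_3n}$. As $H^2$ is jointly convex and at most 2, it suffices to prove $H\lesssim\sqrt n\,\epsilon^2$ for such $m$.

Change the laws of the middle samples from $F_\phi$ to $F_{-\phi}$ one at a time. By the triangle inequality, it suffices to show that each change has $H^2\lesssim\epsilon^4/n$.

Condition also on all other middle samples and on all lower samples. Let $Y$ be the variable being changed. Since $m\le\alpha n$, every upper sample belongs to the empirical tail. Hence
$$\alpha n\,\mathrm{CVaR}_\alpha[\hat F]=X+\Gamma(Y),$$
where $X=Z_1+\dots+Z_m$ is independent of $Y$, and $\Gamma$ is a fixed 1-Lipschitz function.

Let $f$ be the density of $X$, which is $C^2$ because $m\ge2$. The scores $\varrho_i=-\pi\tan(\pi Z_i/2)$ are independent, with mean 0 and variance $\pi^2$. As in the classical proof of the Fisher information inequality [13],
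$$\frac{f'}f(X)=\mathbb E\Big[\frac1m\sum_i\varrho_i\,\Big|\,X\Big],\qquad\frac{f''}f(X)=\mathbb E\Big[\frac{\varrho_1}{m-1}\sum_{i\ge2}\varrho_i\,\Big|\,X\Big].$$
Thus $g=|f'|+|f''|$ satisfies $\int g^2/f\lesssim1/n$.

The two densities of $X+\Gamma(Y)$ are
$$f_\pm(z)=\frac12\int_{-1}^1f(z-\Gamma(y))\big(1\mp\phi'(y)\big)\,dy\ \ge\ \frac14\int_{-1}^1f(z-\Gamma(y))\,dy.$$
Integrate by parts, and use $\sup|u|\le\int_{-1}^1(|u|+|u'|)$ with $u(y)=f'(z-\Gamma(y))$. This gives
$$|f_+(z)-f_-(z)|\le\|\phi\|_{L^1}\sup_y|f'(z-\Gamma(y))|\le6\epsilon^2\int_{-1}^1g(z-\Gamma(y))\,dy.$$
By the Cauchy–Schwarz inequality,
$$H^2\le\int\frac{(f_+-f_-)^2}{f_+}\,dz\le144\,\epsilon^4\int\!\!\int_{-1}^1\frac{g^2}f\big(z-\Gamma(y)\big)\,dy\,dz\lesssim\frac{\epsilon^4}n.\qquad∎$$

## References

[1] S. Wang, Z. Wang, X. Yi, M. M. Zavlanos, K. H. Johansson, and S. Hirche. Risk-averse learning with non-stationary distributions. arXiv:2404.02988, 2024.

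[2] A. R. Cardoso and H. Xu. Risk-averse stochastic convex bandit. *AISTATS*, 2019.

[3] S. Wang, Z. Wang, and K. H. Johansson. Risk-averse learning with varying risk levels. arXiv:2512.22986, 2025.

[4] Y.-M. Pun, F. Farokhi, and I. Shames. Distributionally time-varying online stochastic optimization under Polyak–Łojasiewicz condition with application in conditional value-at-risk statistical learning. arXiv:2309.09411, 2023.

[5] O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 63(5), 2015.

[6] X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, and A. Akhavan. Non-stationary bandit convex optimization: A comprehensive study. arXiv:2506.02980, 2025.

[7] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2(3), 2000.

[8] O. Besbes and A. Rieger. Beyond expected profit: How risk aversion alters learning in the data-driven newsvendor. arXiv:2611.04310, 2026.

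[9] X. Hu, Prashanth L. A., A. György, and C. Szepesvári. (Bandit) convex optimization with biased noisy gradient oracles. *AISTATS*, 2016.

[10] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[11] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

[12] L. J. Hong and G. Liu. Simulating sensitivities of conditional value at risk. *Management Science*, 55(2), 2009.

[13] N. M. Blachman. The convolution inequality for entropy powers. *IEEE Transactions on Information Theory*, 11(2), 1965.
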